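# Decentralized Dictionary Learning without Smoothness: Almost Sure Convergence to Limiting Stationary Points for All Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koppel, Warnell, Stump and Ribeiro cast online dictionary learning over a network as a constrained nonconvex stochastic program. Their main theorem asserts asymptotic stationarity in expectation when the losses have Lipschitz gradients. We treat losses that are merely Lipschitz. For a perturbed primal-dual method using one stochastic gradient per agent per iteration, we prove that almost surely the agents reach consensus, the objective converges, and every limit point is stationary in the limiting (Mordukhovich) sense. This is stronger than Clarke stationarity, and it requires no definability, weak convexity, chain rule or Sard condition. The main tool is a Poincaré inequality for Lipschitz potentials whose dependence on the descent rate is optimal.

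## I. Introduction

In task-driven dictionary learning [2], signals are encoded in a dictionary and the codes are passed to a predictor. Koppel, Warnell, Stump and Ribeiro [1] consider a network that learns a common dictionary and predictor from local data streams. Their Theorem 1 states that a projected Arrow–Hurwicz method with steps $O(1/t)$ becomes stationary and feasible in expectation, provided that the losses have Lipschitz gradients. Sparse codes, however, are only Lipschitz functions of the dictionary. We ask what can be guaranteed from Lipschitz continuity alone.

For smooth losses, Bianchi and Jakubowicz [3] prove almost sure convergence of a projected gossip method to the Karush–Kuhn–Tucker (KKT) set. For nonsmooth losses, stochastic subgradient methods approach Clarke stationary points under a chain rule and a Sard condition, both of which hold for functions definable in an o-minimal structure [4]. Network versions appear in [5], [6]. Without such structure, subgradient dynamics can fail to approach stationary points [7]. Arbitrary Lipschitz losses can be handled by smoothing [8], and there are sharp sample bounds for finding Goldstein stationary points, on one machine [9] and over networks [10]. In the limit these guarantees again give Clarke stationarity, which accepts the maximizer of $-|x|$.

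Stronger conclusions have required more structure or a stronger oracle. Davis, Drusvyatskiy and Jiang [11] obtain local minimizers for generic definable functions that are subdifferentially regular. J. Li [12] shows that regularity cannot be dropped there: with bounded perturbations, the iterates can converge on a semialgebraic function to a point that is not limiting stationary. S. Li and Hu [13] study how Gaussian noise avoids a class of such points for definable functions. Direct search can reach local minima when exact function values are available [14]. Slow annealing reaches global minima of smooth functions [15], [16], but in probability rather than along each path.

Our contribution is almost sure convergence of the whole sequence to the limiting stationary set for **every** Lipschitz objective, with constraints, stochastic gradients and decentralized data. To our knowledge this is new even for one agent. We also bound a stationarity residual, and we recover stationarity of the Lagrangian for continuously differentiable losses. The recursion of [1] has to be modified, because it can cycle even when the losses vanish (Remark 1).

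The algorithm combines known devices: neighbor averaging [3], random smoothing [8] and annealing noise [15], [16]. The proof adapts the path method of Holley, Kusuoka and Stroock [17], the feedback coupling of Hairer, Mattingly and Scheutzow [18], and the comparison of projected and reflected Langevin processes in [19]. The new step is Lemma 4(a), which turns the existence of nearby lower points into a descent speed independent of the temperature. It takes the place of the chain rule.

Section II formulates the problem and Section III gives the method. Section IV proves convergence, Section V shows two limits of the result, and Section VI concludes.

## II. Discriminative Dictionary Learning

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Agent $i\in\{1,\dots,N\}$ holds a loss $f_i:X\to\mathbb R$, and the network seeks to solve
$$\min_{x\in X} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i .\tag{1}$$

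**Example 1 (sparse discriminative learning).** Let $x=(D,w)$, where the columns of $D$ lie in the unit ball and the predictor $w$ lies in a ball. Encode a signal $s$ by
$$\alpha^*(D;s)=\arg\min_\alpha\ \tfrac12|s-D\alpha|^2+c_1\|\alpha\|_1+\tfrac{c_2}2|\alpha|^2,\qquad c_1,c_2>0.$$
Put $f_i(D,w)=\mathbb E\,h(\alpha^*(D;s_i),w;y_i)$, where $h$ is smooth and the data $(s_i,y_i)$ are bounded. Strong convexity makes the code Lipschitz in $D$, uniformly in the signal. Thus $f_i$ is Lipschitz for every such data distribution. By the theorems of Rademacher and Fubini and dominated convergence, the sample gradient is unbiased at almost every $x$.

### A. Stationarity of the decentralized problem

Write $B(x,\rho)=\{y\in X:|y-x|\le\rho\}$. A vector $v$ is a *Fréchet subgradient* of (1) at $x$ if
$$f(y)\ge f(x)+\langle v,y-x\rangle+o(|y-x|)\quad\text{as }y\to x\text{ in }X.$$
A point $z$ is *limiting stationary* if there are points $z_n\to z$ with Fréchet subgradients $v_n\to0$ [20]. Let $\mathcal S$ be the set of these points. It is contained in the Clarke stationary set, and it is the KKT set when $f$ is $C^1$.

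Give each agent a copy $x_i$ of the variable, and let $n_i$ be its set of neighbors. The constraints $x_i=x_j$ have the Lagrangian
$$\mathcal L=\sum_i f_i(x_i)+\sum_i\sum_{j\in n_i}\langle\Lambda_{ij},x_i-x_j\rangle .$$
For differentiable losses, $\nabla_{x_i}\mathcal L=\nabla f_i(x_i)+\mu_i$, where $\mu_i=\sum_{j\in n_i}(\Lambda_{ij}-\Lambda_{ji})$.

## III. Perturbed Saddle Point Method

**Remark 1.** The familiar cycling of the Arrow–Hurwicz method contradicts Theorem 1 of [1] as stated. Take two agents, zero losses, scalar predictors $w_i$ and multipliers $\nu_{ij}$ in $[-1,1]$, and $\epsilon_t=1/(4t)$. While projections are inactive, $u=w_1-w_2$ and $v=\nu_{12}-\nu_{21}$ obey
$$u_{t+1}=u_t-2\epsilon_tv_t,\qquad v_{t+1}=v_t+2\epsilon_tu_{t+1},$$
and the corresponding sums are constant. Each step multiplies $|(u,v)|$ by a factor in $[1-4\epsilon_t^2,\,1+8\epsilon_t^2]$. For small initial values with $(u_1,v_1)\ne0$, projections therefore never act and $|(u_t,v_t)|$ stays bounded away from zero. The primal and dual gradients cannot both vanish.

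We use weights $W_{ij}$ supported on the edges and the diagonal, primal steps $\epsilon_t$, dual steps $\eta_t=t^{-2/3}/2$ and temperatures $\theta_t$. Fix a Euclidean ball of center $o$ and radius $r_0>0$ inside $X$, and let $P_X$ be the projection onto $X$.

**Algorithm 1.** Start from any $x_{i,1}\in X$ and $\Lambda_{ij,1}=0$. At iteration $t$, agent $i$ does the following.

1. Draw $v_{i,t}$ uniformly from $B(o,r_0)$. Obtain a stochastic gradient $g_{i,t}$ of $f_i$ at $q_{i,t}=(1-\theta_t)x_{i,t}+\theta_tv_{i,t}$.
2. Set $r_{i,t}=g_{i,t}+\mu_{i,t}$ and exchange $(x_{i,t},r_{i,t})$ with the neighbors.
3. Draw $\zeta_{i,t}\sim\mathcal N(0,I_d)$ and update
$$x_{i,t+1}=P_X\Big[\sum_jW_{ij}x_{j,t}-\epsilon_tr_{i,t}+\sqrt{2N\epsilon_t\theta_t}\,\zeta_{i,t}\Big],\tag{2}$$
$$\Lambda_{ij,t+1}=\Lambda_{ij,t}-\tfrac12\eta_tW_{ij}(r_{i,t}-r_{j,t}).\tag{3}$$

The draws of $v$ and $\zeta$ are independent across agents and independent of everything that precedes them.

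The temperature is halved between epochs. Let $\tau_t=\sum_{j<t}\epsilon_j$, and fix $b>0$ and $p\ge0$. Put $t_1=1$ and
$$t_{k+1}=\min\{t:\ t\ge2^{k/b},\ \tau_t-\tau_{t_k}\ge2^{pk}\},\qquad \theta_t=2^{-k}\ \text{ for }t_k\le t<t_{k+1}.\tag{4}$$
The choice $p=0$ suffices for all but the last part of Theorem 1. The schedule then does not depend on the dimension, the losses or the network.

## IV. Convergence Analysis

We measure stationarity by the descent available at scale $\theta$:
$$S_\theta(y)=\frac1\theta\Big(f(y)-\min_{B(y,\theta)}f\Big),\qquad R_{i,t}=\inf_{y\in B(x_{i,t},\sqrt{\theta_t})}S_{\theta_t}(y).$$

**Assumption 1 (network).** $W$ is symmetric and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^T/N\|\le1-\gamma$ for some $\gamma>0$.

**Assumption 2 (losses).** Each $f_i$ is $G$-Lipschitz on $X$.

**Assumption 3 (steps).** The steps are positive, $\sum_t\epsilon_t=\infty$, and $\epsilon_t=O(t^{-a})$ for some $a\in(2/3,1]$. Moreover $b<(3a-2)/6$.

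**Assumption 4 (oracle).** Let $\mathcal F_t$ be the history before iteration $t$. Almost surely,
$$\big|\mathbb E[g_{i,t}\mid\mathcal F_t,v_t]-\nabla f_i(q_{i,t})\big|\le A\epsilon_t,\qquad \mathbb E[|g_{i,t}|^2\mid\mathcal F_t]\le\sigma^2 .$$

Every connected undirected graph admits weights as in Assumption 1. Assumption 3 includes all nonsummable $O(1/t)$ steps. In Assumption 4 the gradient exists almost surely because $q_{i,t}$ has a density.

Below, $C$ denotes constants that may depend on the problem and the algorithm parameters, but not on time or temperature. By (4), $\theta_t^{-1}\le2t^b$, and the epoch interval $J_k=[\tau_{t_k},\tau_{t_{k+1}}]$ has length between $2^{pk}$ and $2^{Ck}$.

**Lemma 1.** If $S_\theta(y)<c$, some point of $B(y,\theta)$ has a Fréchet subgradient of norm at most $2c$. Consequently, if $z\notin\mathcal S$, there are $c,\rho>0$ such that $S_\theta\ge c$ on $B(z,\rho)$ for all $\theta\le\rho$.

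*Proof.* Minimize $f(w)+c|w-y|^2/\theta$ over $B(y,\theta)$. When $|w-y|=\theta$ the value exceeds $f(y)$. Hence a minimizer has $|w-y|<\theta$, and $-2c(w-y)/\theta$ is a Fréchet subgradient there. If the second claim failed, letting $c,\rho\to0$ would give $z\in\mathcal S$. ∎

### A. A reflected diffusion

For $\theta\le1/2$ and $v$ uniform on $B(o,r_0)$, put
$$f_i^\theta(x)=(1-\theta)^{-1}\,\mathbb E f_i((1-\theta)x+\theta v),\qquad f^\theta=\frac1N\sum_if_i^\theta .$$
Then $|f_i^\theta-f_i|\le C\theta$, and $\nabla f_i^\theta(x)=\mathbb E\nabla f_i((1-\theta)x+\theta v)$ has norm at most $G$. This gradient is $C/\theta$-Lipschitz, since it averages a bounded function over a moving ball of radius $r_0\theta$.

We compare the algorithm with the diffusion
$$dY_s=-\nabla f^\theta(Y_s)\,ds+\sqrt{2\theta}\,dB_s-dK_s,\qquad Y_s\in X.\tag{5}$$
Here $B$ is a Brownian motion. The reflection term $K$ is continuous, has locally bounded variation, and satisfies $\langle y-Y_s,dK_s\rangle\le0$ for all $y\in X$. We use three standard facts.

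* **(F1)** Every continuous path starting in $X$ has a unique reflection in $X$, and (5) has a unique strong solution [21].
* **(F2)** Reflected Brownian motion in $X$ has transition density at most $Cs^{-d/2}$ at times $s\le1$ [22].
* **(F3)** The process (5) is symmetric with respect to $d\pi=e^{-f^\theta/\theta}dy$, with Dirichlet form $\theta\int|\nabla\varphi|^2d\pi$ on $H^1(X)$. If it is killed on leaving a relatively open set $U$, its semigroup has norm at most $e^{-\lambda(U)s}$ on $L^2(\pi)$ [23], where
$$\lambda(U)=\inf\Big\{\theta\int|\nabla\varphi|^2d\pi:\ \int\varphi^2d\pi=1,\ \varphi=0\text{ a.e. outside }U\Big\}.$$

The density of $\pi$ is within a constant factor of $e^{-f/\theta}$.

**Lemma 2.** Let $Y$ be reflected in $X$, with any adapted drift of norm at most $G'$ and noise $\sqrt{2\theta}\,dB$. For $h,u>0$,
$$\mathbb P\Big(\exists s:\ |Y_s-Y_0|\ge\big(G'+(d+1)\theta/h\big)s+uh\Big)\le e^{1-u}.$$

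*Proof.* The function $\psi(y)=\exp\sqrt{1+|y-Y_0|^2/h^2}$ satisfies $|\nabla\psi|\le\psi/h$ and $\operatorname{tr}\nabla^2\psi\le(d+1)\psi/h^2$. Its gradient is a nonnegative multiple of $y-Y_0$, so reflection can only decrease it. By Itô's formula, $e^{-(G'/h+(d+1)\theta/h^2)s}\psi(Y_s)$ is a supermartingale starting at $e$. Apply the maximal inequality. ∎

**Lemma 3.** For the process (5), every $x\in X$, every relatively open $U$ and every $s\ge\theta$,
$$\mathbb E_x\Big[e^{(f(Y_s)-f(x))/(2\theta)};\ Y_{[0,s]}\subset U\Big]\le C\theta^{-d/2}e^{-\lambda(U)(s-\theta)} .$$

*Proof.* Let $\psi=e^{f/(2\theta)}$, so that $\|\psi\|_{L^2(\pi)}\le C$. Define $\varphi$ by
$$\psi(y)\varphi(y)=\mathbb E_y[\psi(Y_{s-\theta});\ Y_{[0,s-\theta]}\subset U].$$
By (F3), $\|\varphi\|_{L^2(dy)}\le Ce^{-\lambda(U)(s-\theta)}$. By the Markov property, the expectation in the lemma is at most
$$\mathbb E_x\big[e^{G|Y_\theta-x|/(2\theta)}\varphi(Y_\theta)\big]=\mathbb E^0_x\big[Z\,e^{G|Y_\theta-x|/(2\theta)}\varphi(Y_\theta)\big].$$
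Here $\mathbb E^0$ refers to the process without drift, and $Z$ is the Girsanov density on $[0,\theta]$.

Since $\int_0^\theta|\nabla f^\theta|^2/(2\theta)\,ds\le G^2/2$, we have $\mathbb E^0Z^4\le C$. Lemma 2 with $h=\theta/(4G)$ gives $\mathbb E^0e^{2G|Y_\theta-x|/\theta}\le C$. By (F2), $\mathbb E^0\varphi(Y_\theta)^2\le C\theta^{-d}\|\varphi\|_{L^2(dy)}^2$. Hölder's inequality with exponents $4,4,2$ finishes the proof. ∎

A large $\lambda(U)$ therefore forces $f$ to fall while the process stays in $U$. The next lemma bounds this eigenvalue using only values of $f$.

**Lemma 4.**

(a) Let $\rho\ge2\theta$, and suppose $S_\theta\ge c>0$ on $B(x,2\rho)$. Then $U=\{y\in X:|y-x|<\rho\}$ satisfies
$$\lambda(U)\ge\frac{c^{d+1}}{C\theta},$$
with $C$ independent of $x$, $\rho$ and $c$.

(b) Let $\mathcal M$ be the set of local minimizers of (1). Then $U=\{y\in X:\operatorname{dist}(y,\mathcal M)>2\theta\}$ satisfies $\lambda(U)\ge\theta^{2d-1}/C$.

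*Proof.* Take a maximal $\theta$-separated set $\mathcal Z\subset X$. The cells $B(z,\theta)$, $z\in\mathcal Z$, cover $X$, and by convexity their volumes are comparable to $\theta^d$. The sets $B(z,4\theta)$ have bounded overlap.

Let $\varphi\in H^1(X)$ vanish outside $U$. Write $\varphi_z$ for its Lebesgue average on $B(z,\theta)$, and put $I_z=\theta^2\int_{B(z,4\theta)}|\nabla\varphi|^2dy$. On a convex set, the Poincaré constant is at most the squared diameter [24]. Applying this to $B(z,4\theta)$ gives
$$\int_{B(z,\theta)}\varphi^2dy\le C(\theta^d\varphi_z^2+I_z),\qquad \theta^d(\varphi_z-\varphi_{z'})^2\le CI_z\quad\text{if }|z-z'|\le3\theta.\tag{6}$$

Suppose each $z\in\mathcal Z$ has a chain $\Gamma_z$ of distinct points of $\mathcal Z$ that starts at $z$, has steps of length at most $3\theta$, and ends at a cell disjoint from $U$. Put $w(z,z')=e^{(f(z')-f(z))/(2\theta)}$ and
$$A_1=\max_z\sum_{z'\in\Gamma_z}w(z,z'),\qquad A_2=\max_{z'}\sum_{z:\,z'\in\Gamma_z}w(z,z').$$
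Both are at least one. Telescoping along the chain, (6) and Cauchy–Schwarz give
$$\theta^d\varphi_z^2\le CA_1\sum_{z'\in\Gamma_z}I_{z'}/w(z,z').$$
Multiply by $e^{-f(z)/\theta}=w(z,z')^2e^{-f(z')/\theta}$ and sum over $z$. Since $f/\theta$ varies by at most $8G$ on each $B(z,4\theta)$,
$$\int\varphi^2d\pi\le CA_1A_2\sum_{z'}e^{-f(z')/\theta}I_{z'}\le CA_1A_2\,\theta^2\int|\nabla\varphi|^2d\pi .$$
Hence $\lambda(U)\ge(C\theta A_1A_2)^{-1}$. It remains to construct the chains.

(a) Note that $c\le G$. Put $y_0=z$. While $y_j\in B(x,2\rho)$, let $y_{j+1}$ minimize $f$ on $B(y_j,\theta)$. Each step lowers $f$ by at least $c\theta$, so the sequence ends outside $B(x,2\rho)$. Choose $z_j\in\mathcal Z$ within $\theta$ of $y_j$, with $z_0=z$. The last cell misses $U$ because $\rho\ge2\theta$. Since $|z_j-z|\le(j+1)\theta$,
$$w(z,z_j)\le Ce^{-cj/2}\le C'e^{-c|z_j-z|/(2\theta)} .$$
Erase loops to obtain $\Gamma_z$. The first bound gives $A_1\le C/c$. Summing the second over the $\theta$-separated set $\mathcal Z$ gives $A_2\le Cc^{-d}$.

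(b) Let $O$ be the component containing $z$ of the relatively open set $\{f<f(z)+\theta\}$. On the relative boundary of $O$ we have $f=f(z)+\theta$. The minimum of $f$ over $\overline O$ is therefore attained in $O$, at a point of $\mathcal M$. Follow a path in $O$ from $z$ to that point, approximate it by points of $\mathcal Z$, and erase loops. The last cell misses $U$, and $w\le C$ along the chain. Thus $A_1,A_2\le C|\mathcal Z|\le C\theta^{-d}$. ∎

Let $\bar x_t=N^{-1}\sum_ix_{i,t}$. Let $\mathbb Q$ be the law of the process that starts at $\bar x_1$ and follows (5) with $\theta=2^{-k}$ on $J_k$. The following result transfers its almost sure properties to the algorithm.

**Proposition 1.** Under Assumptions 1–4, on an extension of the probability space there is a continuous process $Y$ whose law on $C([0,\infty);X)$ is absolutely continuous with respect to $\mathbb Q$. Almost surely, for all large $t$,
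$$|x_{i,t}-Y_s|\le3\theta_t\qquad\text{for all }i\text{ and all }s\in[\tau_t,\tau_{t+1}].\tag{7}$$

*Proof.* The proof is in Appendix A. ∎

### B. Main result

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 has the following properties almost surely, for every agent $i$.

1. The agents reach consensus, $|x_{i,t}-\bar x_t|=O(\theta_t)$, and $f(x_{i,t})$ converges to a limit $f_\infty$ that does not depend on $i$.
2. The residuals satisfy
$$\sum_t\epsilon_t\big(R_{i,t}^{\,d+1}-\theta_t^{1/3}\big)_+<\infty .\tag{8}$$
3. Every limit point is limiting stationary, that is, $\operatorname{dist}(x_{i,t},\mathcal S)\to0$.
4. If all the losses are $C^1$ on $X$, the projected gradient of the Lagrangian vanishes:
$$\big|x_{i,t}-P_X[x_{i,t}-\nabla f_i(x_{i,t})-\mu_{i,t}]\big|\to0 .$$
5. If $p>2d$, every sufficiently late epoch contains an iterate with $\operatorname{dist}(x_{i,t},\mathcal M)\le5\theta_t$. Hence $f_\infty\in\overline{f(\mathcal M)}$. In particular, $f_\infty=\min_Xf$ if every local minimizer is global.

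The disagreement and the quantities in parts 3 and 4 also tend to zero in expectation.

*Proof.* We first show that the diffusion has bounded speed and can hardly climb. We then show that it descends wherever the residual is large, and add up the descents. These are properties of paths, so by Proposition 1 it suffices to establish them under $\mathbb Q$. Within epoch $k$ we write $\theta=2^{-k}$, and we put $C_0=G+d+1$.

*Part 1.* Place a grid of spacing $\theta$ on $J_k$. It has at most $2^{Ck}$ points. Apply Lemma 2 at each of them, with $h=\theta$ and $u$ a large multiple of $k$. For grid points $s<s'$, Lemma 3 with $U=X$ gives
$$\mathbb Q\big(f(Y_{s'})>f(Y_s)+u\theta\big)\le C\theta^{-d/2}e^{-u/2}.$$
The union of these exceptional events has probability summable in $k$. Use Borel–Cantelli, and round arbitrary times down to the grid. Almost surely, for large $k$ and all $s\le s'$ in $J_k$,
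$$|Y_{s'}-Y_s|\le C_0(s'-s)+Ck2^{-k},\qquad f(Y_{s'})\le f(Y_s)+Ck2^{-k}.\tag{9}$$
Since $\sum_{j\ge k}j2^{-j}\le Ck2^{-k}$, both bounds extend to $s\in J_k$ and every $s'\ge s$. The second gives $\limsup f(Y_s)\le\liminf f(Y_s)$. Together with (7), this proves part 1.

*Part 2.* Divide $J_k$ into windows of equal length $\ell$, where
$$\sqrt\theta/(32C_0)\le\ell\le\sqrt\theta/(16C_0).$$
For a window starting at $s$, let $c_s$ be the infimum of $S_\theta$ on $B(Y_s,\sqrt\theta/2)$. Call the window *active* if $c_s^{d+1}\ge\theta^{1/3}$.

Condition on the past at the start of an active window, with $k$ large. Let $U$ be the relatively open ball of radius $\sqrt\theta/4$ about $Y_s$. Lemma 4(a) gives $\lambda(U)\ge\lambda:=c_s^{d+1}/(C\theta)$. Also $\lambda\theta\le C$ and $\lambda\ell\ge\theta^{-1/6}/C$. By Lemma 3 and Markov's inequality, the conditional probability that $Y$ stays in $U$ during the window and $f(Y_{s+\ell})>f(Y_s)-\theta\lambda\ell$ is at most
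$$C\theta^{-d/2}e^{-\lambda\ell/2}\le C\theta^{-d/2}\exp(-\theta^{-1/6}/C).$$
This is summable over all windows of all epochs. By (9), the process moves at most $\sqrt\theta/8$ during each late window, so it does stay in $U$. Thus, almost surely, every late active window satisfies
$$f(Y_s)-f(Y_{s+\ell})\ge c_s^{d+1}\ell/C.\tag{10}$$

Suppose epoch $k$ has $m$ active windows. The rest of the epoch consists of at most $m+1$ intervals, and (9) bounds the rise of $f$ on each. Therefore
$$\frac1C\sum_{\text{active}}c_s^{d+1}\ell\le f(Y_{\tau_{t_k}})-f(Y_{\tau_{t_{k+1}}})+(m+1)Ck\theta .$$
Each summand is at least $\theta^{5/6}/C$, which is much larger than $k\theta$. For large $k$ the term $mCk\theta$ can thus be absorbed on the left. Summing over $k$, the values of $f$ telescope, and the sum of $c_s^{d+1}\ell$ over all active windows is finite.

If an interval $[\tau_t,\tau_{t+1}]$ of a late epoch overlaps the window starting at $s$, then $|x_{i,t}-Y_s|\le3\theta+\sqrt\theta/8\le\sqrt\theta/2$. Hence $R_{i,t}\le c_s$. Writing (8) as an integral over time proves part 2.

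*Part 3.* Suppose $z\notin\mathcal S$ is a limit point, and take $c,\rho$ from Lemma 1. By (7) there are times $s_n\to\infty$ with $Y_{s_n}\to z$. By (9), for large $n$ the process stays in $B(z,\rho/2)$ throughout $[s_n,s_n+\rho/(4C_0)]$. For the iterations that overlap this interval, $B(x_{i,t},\sqrt{\theta_t})\subset B(z,\rho)$, and so $R_{i,t}\ge c$. Infinitely many disjoint intervals then each contribute a fixed positive amount to (8), a contradiction.

*Part 4.* Stack the agents' vectors, and put $Q=I-W$ and $\Pi=I-\mathbf 1\mathbf 1^T/N$. By (3),
$$\mu_{t+1}=(I-\eta_tQ)\mu_t-\eta_tQg_t.\tag{11}$$
The vectors $\mu_t$ lie in the range of $\Pi$, on which $\|I-\eta_tQ\|\le1-\gamma\eta_t$. Let $m(x)=(\nabla f_1(x),\dots,\nabla f_N(x))$ and $H_t=|\mu_t+\Pi m(\bar x_t)|$.

Given $t$, let $t'$ be the first index with $\sum_{j=t}^{t'-1}\eta_j\ge1$. Since $\epsilon_j/\eta_j\to0$, we have $\tau_{t'}-\tau_t\to0$. By (7) and (9), all iterates with indices in $[t,t']$ are within $o(1)$ of $\bar x_t$. Write
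$$g_j=m(\bar x_t)+\beta_j+\xi_j,\qquad \xi_j=g_j-\mathbb E[g_j\mid\mathcal F_j].$$
Uniform continuity of the gradients gives $\beta_j=o(1)$ uniformly on $[t,t']$. Since $\sum\eta_j^2<\infty$, the martingale $\sum\eta_j\xi_j$ converges, so $M_j=\sum_{l=t}^{j-1}\eta_l\xi_l$ is also uniformly $o(1)$. The vector $y_j=\mu_j+\Pi m(\bar x_t)+QM_j$ obeys
$$y_{j+1}=(I-\eta_jQ)y_j+\eta_j(Q^2M_j-Q\beta_j).$$
It follows that $H_j\le H_t+o(1)$ on $[t,t']$ and $H_{t'}\le e^{-\gamma}H_t+o(1)$. Hence $H_t\to0$, which gives
$$\nabla f_i(x_{i,t})+\mu_{i,t}-\nabla f(\bar x_t)\to0 .$$
Since $\mathcal S$ is the KKT set, part 4 follows from parts 1 and 3.

*Part 5.* Take $U$ from Lemma 4(b). By Lemma 3 and boundedness of $f$, the probability of staying in $U$ throughout $J_k$ is at most
$$C\theta^{-d/2}\exp\big(C/\theta-\theta^{2d-1-p}/C\big).$$
This is summable when $p>2d$. Apply Borel–Cantelli, (7) and part 1.

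The statements in expectation follow by bounded convergence. ∎

Parts 1 and 4 give the feasibility and Lagrangian stationarity sought in [1], almost surely and with the projected gradient taken at unit step. The other parts need no differentiability.

If $p=0$ and $1-a<b/3$, then $J_k$ has length at most $Ck2^{k(1-a)/b}$, so $\sum_t\epsilon_t\theta_t^{1/3}<\infty$. This covers all $O(1/t)$ steps. In that case (8) gives, almost surely,
$$\sum_t\epsilon_tR_{i,t}^{\,d+1}<\infty,\qquad \min_{t\le T}R_{i,t}=O\big(\tau_T^{-1/(d+1)}\big).$$
By Lemma 1, a small residual certifies a small Fréchet subgradient at one nearby point. Goldstein stationarity certifies only a small convex combination of subgradients. For the stronger requirement, efficient dimension-free guarantees are impossible [25].

## V. Two Limits of the Result

**Example 2 (limit points need not be Fréchet stationary).** This example uses the slow approach to a degenerate saddle studied in [26]. Take $N=1$, $X=[-1,1]$, exact gradients, $\epsilon_t=1/t$ and $p=0$. Then $\theta_t\le Ct^{-b}$. Let $f(x)=x$ for $x\le0$ and $f(x)=x^3$ for $x\ge0$. We have $\mathcal S=\{-1,0\}$, and there is no Fréchet subgradient at $0$.

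Consider the block $2^j\le t<2^{j+1}$ and put $h_j=2^{-bj/4}$. The noise in this block has total variance at most $Ch_j^4$. By Kolmogorov's inequality, except with probability $Ch_j$, all its sums over subintervals are at most $h_j^{3/2}$ in absolute value.

On that event, for large $j$, single steps are $o(h_j)$, and the drift accumulated within $[h_{j+1},2h_j]$ is $O(h_j^2)$. The iterates therefore cannot fall from $h_j$ to below $h_{j+1}$ during the block. The exceptional probabilities are summable, and $x_{2^j}=1$ has positive probability for each $j\ge1$. So with positive probability the iterates are eventually positive, and then they converge to $0$ by Theorem 1. Part 3 cannot be strengthened to Fréchet stationarity or local minimality.

**Example 3 (the exponent in Lemma 4(a) is optimal).** On $X=[-1,1]^d$ write $x=(v,y)$ with $v\in\mathbb R$. For $0<c\le1$ let
$$f(v,y)=-cv+c|y|+\min(v_+,|y|).$$
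Moving toward the axis $y=0$, and then along it in the direction of increasing $v$, lowers $f$ at rate at least $c$. Hence $S_\theta\ge c$ on $B(0,1/2)$.

Let $U$ be the open ball of radius $1/4$, and let $\chi$ be a smooth cutoff supported in $U$ and equal to one near $0$. Take $\varphi=\chi\cdot\min\{1,(2-cv/\theta)_+\}$. The contribution of $\nabla\chi$ is exponentially small as $\theta\to0$. Rescale by $\theta$ and use $e^{-\min(v,|y|)}\le e^{-v}+e^{-|y|}$. For small $\theta$ this gives
$$\int\varphi^2d\pi\ge\frac{(\theta/c)^d}{C},\qquad \theta^2\int|\nabla\varphi|^2d\pi\le Cc^2\theta^d\big(c^{-1}+c^{1-d}e^{-1/c}\big)\le C'c\,\theta^d .$$
Thus $\lambda(U)\le Cc^{d+1}/\theta$, with $C$ independent of $c$.

## VI. Conclusion

Averaging, smoothing and vanishing Gaussian noise give a decentralized primal-dual method whose iterates approach the limiting stationary set almost surely for all Lipschitz losses. This covers task-driven dictionary learning with arbitrary bounded data. The guarantee is asymptotic and its constants depend on the dimension. We have not treated steps $t^{-a}$ with $1/2<a\le2/3$, and we have proved optimality of the exponent $d+1$ for Lemma 4(a) only, not for (8).

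## Appendix A: Proof of Proposition 1

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

*Step 1: disagreement.* By (11), $\|\mu_{t+1}\|_2\le(1-\gamma\eta_t)\|\mu_t\|_2+C\eta_t$. Hence $\mu_t$ and $r_t$ are bounded in $L^2$. Let $\delta_t=|\Pi x_t|$. Since $\delta_t^2=(2N)^{-1}\sum_{i,j}|x_{i,t}-x_{j,t}|^2$, projection does not increase this quantity. Thus
$$\delta_{t+1}\le(1-\gamma)\delta_t+\epsilon_t|r_t|+C\sqrt{\epsilon_t}\,|\zeta_t| .$$
Unrolling and separating the Gaussian terms gives $\delta_t\le\delta_t'+\delta_t''$, where
$$\|\delta'_t\|_2\le Ct^{-a},\qquad\|\delta''_t\|_q\le C_qt^{-a/2}\quad\text{for every finite }q.\tag{12}$$

Let $\nu_{i,t}$ be the argument of $P_X$ in (2) minus $x_{i,t+1}$. It is an outward normal at $x_{i,t+1}$. Since $\sum_jW_{ij}x_{j,t}\in X$, we have $\|\nu_{i,t}\|_2\le Ct^{-a/2}$.

*Step 2: construction of $Y$.* Using independent Brownian bridges, construct a Brownian motion $B$ with
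$$B_{\tau_{t+1}}-B_{\tau_t}=\sqrt{\epsilon_t/N}\,\sum_i\zeta_{i,t}.$$
Add its path up to $\tau_t$ to $\mathcal F_t$. In continuous time, reveal $v_t$ and $g_t$ at time $\tau_t$, and $\zeta_t$ at time $\tau_{t+1}$. Then $B$ is Brownian in this filtration.

Put $\bar m_t=N^{-1}\sum_i\nabla f_i^{\theta_t}(x_{i,t})$ and $\Delta_t=\bar x_t-Y_{\tau_t}$. Starting from $Y_0=\bar x_1$, use (F1) to define
$$dY_s=(-\bar m_t+2\Delta_t)\,ds+\sqrt{2\theta_t}\,dB_s-dK_s,\qquad s\in[\tau_t,\tau_{t+1}].$$
The drift is bounded. Let $\omega_t$ be the diameter of the path on this interval, and $\kappa_t$ the total variation of $K$ there. Lemma 2 with $h=\sqrt{\epsilon_t}$ gives $\|\omega_t\|_q\le C_qt^{-a/2}$.

With bars denoting averages over agents, the Gaussian terms cancel and
$$\Delta_{t+1}=V_t+(K_{\tau_{t+1}}-K_{\tau_t})-\bar\nu_t,\qquad V_t=(1-2\epsilon_t)\Delta_t-\epsilon_t(\bar g_t-\bar m_t).$$
Since $\bar x_{t+1}$ and $Y_{\tau_{t+1}}$ belong to $X$, the normal cone inequalities give
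$$\langle\Delta_{t+1},K_{\tau_{t+1}}-K_{\tau_t}\rangle\le\omega_t\kappa_t,\qquad -\langle\Delta_{t+1},\nu_{i,t}\rangle\le\delta_{t+1}|\nu_{i,t}| .$$
Now use $|V+Z|^2\le|V|^2+2\langle V+Z,Z\rangle$, Assumption 4 and boundedness of $\Delta_t$. We obtain
$$\mathbb E[|\Delta_{t+1}|^2\mid\mathcal F_t]\le(1-4\epsilon_t)|\Delta_t|^2+\mathbb E[e_t\mid\mathcal F_t],\tag{13}$$
where $e_t=C\epsilon_t^2+2\omega_t\kappa_t+2\delta_{t+1}\sum_i|\nu_{i,t}|$.

*Step 3: boundary terms.* Every outward normal $\nu$ at $y\in X$ satisfies $\langle y-o,\nu\rangle\ge r_0|\nu|$. Put
$$L_t=\kappa_t+\sum_i|\nu_{i,t}|,\qquad\Phi_t=\mathbb E\Big[|Y_{\tau_t}-o|^2+\sum_i|x_{i,t}-o|^2\Big]\in[0,C].$$
Apply Itô's formula to $|Y_s-o|^2$, and expand $\sum_i|x_{i,t+1}+\nu_{i,t}-o|^2$ using (2). This gives
$$2r_0\,\mathbb EL_t\le C\epsilon_t+\Phi_t-\Phi_{t+1},\qquad\|L_t\|_2\le C.\tag{14}$$

By Assumption 3 we can choose $\beta<a/2$ with $a+\beta-3b>1$. In particular $\beta>3b$. Split the product $(\omega_t+\delta''_{t+1})L_t$ according to whether its first factor exceeds $t^{-\beta}$. By the bounds on all moments of that factor, the part where it does has expectation $O(t^{-2})$. The term containing $\delta'_{t+1}$ has expectation $O(t^{-3a/2})$ by Cauchy–Schwarz. Therefore
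$$\mathbb Ee_t\le2t^{-\beta}\,\mathbb EL_t+Ct^{-3a/2}.$$
The weights $t^{3b-\beta}$ decrease, so (14) and summation by parts yield $\sum_tt^{3b}\,\mathbb Ee_t<\infty$.

*Step 4: tracking.* Let $E_k$ be the sum of $\mathbb Ee_t$ over epoch $k$, and let $D_k=\mathbb E|\Delta_{t_k}|^2$. Since $\theta_t^{-1}\le2t^b$, we have $\sum_k8^kE_k<\infty$. Each epoch has length at least one, so (13) gives $D_{k+1}\le e^{-4}D_k+E_k$. As $8e^{-4}<1$, also $\sum_k8^kD_k<\infty$. Summing (13) within each epoch now gives
$$\sum_t\epsilon_t\theta_t^{-3}\,\mathbb E|\Delta_t|^2\le\sum_k8^k(D_k+E_k)<\infty.\tag{15}$$

Within epoch $k$, the process $|\Delta_t|^2+\mathbb E[\sum_{t\le j<t_{k+1}}e_j\mid\mathcal F_t]$ is a nonnegative supermartingale. The probability that $|\Delta_t|>2^{-k}$ somewhere in the epoch is thus at most $4^k(D_k+E_k)$, which is summable.

By (12), the moment bounds on $\omega_t$, and the inequalities $2a-2b>1$ and $b<a/2$, the probabilities of $\delta_t>\theta_t$ and of $\omega_t>\theta_t$ are summable too. Since $|x_{i,t}-Y_s|\le\delta_t+|\Delta_t|+\omega_t$, Borel–Cantelli proves (7).

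*Step 5: change of measure.* On $[\tau_t,\tau_{t+1})$, the drift of $Y$ differs from the drift in (5) by
$$u_s=\nabla f^{\theta_t}(Y_s)-\bar m_t+2\Delta_t .$$
This process is bounded and adapted, and $|u_s|\le C\theta_t^{-1}(\delta_t+|\Delta_t|+\omega_t)$. By Girsanov's theorem and uniqueness in (F1), the relative entropy of the law of $Y$ with respect to $\mathbb Q$, on any finite horizon, is at most
$$\sum_t\frac1{4\theta_t}\,\mathbb E\int_{\tau_t}^{\tau_{t+1}}|u_s|^2ds\le C\sum_t\epsilon_t\theta_t^{-3}\big(\mathbb E|\Delta_t|^2+t^{-a}\big).$$
The right side is finite by (15) and $2a-3b>1$. Relative entropy on the whole path space is the supremum of its finite-horizon values. It is therefore finite, which implies absolute continuity. ∎
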